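# Sample size thresholds for the phylogenetic scan test on growing trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phylogenetic scan test (PhyloScan) compares groups of microbiome samples under the Dirichlet-tree multinomial model. Its calibration is known to be correct on a fixed tree as the number $n$ of subjects per group grows. We determine, for two groups, how far this extends when the number $K$ of taxa also grows. On every binary tree with Beta parameters bounded away from zero and infinity, and with deep enough sequencing, the type I error tends to one if $n$ is below a certain power of $K$. On the complete binary tree with identical symmetric splits and at least $K$ reads per subject, we find the exact power. The type I error tends to one below it and to the nominal level above it. In the same model, for a small fixed shift at one unknown node, we find the exact exponents for tests that pool reads across subjects and for arbitrary tests. With uniform splits and $K$ reads per subject, the three thresholds are about $K^{0.725}$, $K^{0.279}$ and $K^{0.086}$. The last is attained by a randomized scan whose node p-values are exactly independent and uniform at every sample size.

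## 1 Introduction

A microbiome sample is usually summarized by read counts on $K$ operational taxonomic units (OTUs), which form the leaves of a phylogenetic tree. The Dirichlet-tree multinomial (DTM) model [Dennis (1991), Wang and Zhao (2017)] sends the reads down this tree, dividing them at each node in a proportion that varies between subjects. Tang, Ma and Nicolae (2018) built the PhyloScan test on this model. It computes the method of moments (MoM) statistic of La Rosa et al. (2012) at every node, sums over chains of three nodes, and takes the largest sum. They proved that the node p-values become independent when the tree is fixed and the number $n$ of subjects per group grows, and they bounded the tail of the scan statistic in that limit. Other node-by-node methods include Shi and Li (2017) and Mao, Chen and Ma (2020). We know of no result on how large $n$ must be relative to $K$ for this limit to apply.

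General theory suggests a mild requirement. Under moment conditions, normal calibration of $K$ simultaneous $t$-tests needs only $\log K=o(n^{1/3})$ [Fan, Hall and Yao (2007)]. We show that PhyloScan instead needs a power of $K$, even when the DTM holds exactly. The MoM statistic weights each subject by the number of reads that reach the node. That number is a product of random fractions, so it becomes very uneven deep in the tree. When two subjects hold almost all reads at a node, their splits may nearly agree by chance, and the variance estimate then collapses.

We first prove this failure on every binary tree, assuming bounded Beta parameters and deep sequencing. We then study a balanced model: the complete binary tree with identical symmetric splits and at least $K$ reads per subject. There we obtain three sharp exponents $\gamma_{\min}<\gamma_{\rm pool}<\gamma_{\rm cal}$ for $n=K^{\gamma+o(1)}$.

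- PhyloScan is asymptotically calibrated above $\gamma_{\rm cal}$, and its type I error tends to one below it.
- A small fixed shift at an unknown node can be detected from pooled reads above $\gamma_{\rm pool}$, and not below it.
- The same shift can be detected above $\gamma_{\min}$ by a scan with exact level, and by no test below it.

The closest calibration results are those of Zhang and Wu (2017) and Kock and Preinerstorfer (2023). They found a polynomial threshold for maxima of unstudentized means of heavy-tailed variables, where one large observation causes the failure. Here the proportions are bounded and the statistic is studentized. One dominant subject turns out to be harmless, and the threshold is set by pairs. The exponent $\gamma_{\rm pool}$ corresponds to the law of large numbers threshold for sums of random exponentials [Ben Arous, Bogachev and Molchanov (2005)] and for importance sampling [Chatterjee and Diaconis (2018)]. Those results concern a given weighted sum, whereas we prove a lower bound for every test based on the pooled counts.

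Section 2 reviews the model and the test. Section 3 treats calibration. Section 4 gives the lower bounds for other tests, together with procedures that attain them. Section 5 discusses the scope of the results.

## 2 The scan test on a binary tree

### 2.1 Model formulation

Consider a rooted binary tree with $K$ leaves and set of internal nodes $\mathcal I$. There are two groups of $n$ independent subjects, each with $N$ reads. Let $N_i(A)$ be the number of reads of subject $i$ under $A\in\mathcal I$, and let $x_i(A)$ of them go to the first child. In each group,

$$V_i(A)\sim{\rm Beta}\big(\nu_A\pi_A,\ \nu_A(1-\pi_A)\big),\qquad x_i(A)\mid N_i(A),V_i(A)\sim{\rm Bin}\big(N_i(A),V_i(A)\big),\tag{1}$$

and the splits $V_i(A)$ are independent. The global null $H_0$ states that the groups share every $\pi_A$. We write $P_0$ for a null model in which they also share every $\nu_A$.

Let $Q_i(A)$ be the product of the fractions $V_i$ or $1-V_i$ on the path from the root to $A$. Given the splits, $N_i(A)\sim{\rm Bin}(N,Q_i(A))$.

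Order the nodes by depth, breaking ties arbitrarily. Let $\mathcal F_A$ be generated by the splits, counts and any auxiliary randomization at nodes before $A$. Given $\mathcal F_A$, the $N_i(A)$ are known and the $x_i(A)$ are independent beta-binomial variables.

### 2.2 Hypothesis testing

Fix a node and a group, and keep the $m$ subjects with $N_i\ge1$. Put $N_\cdot=\sum_iN_i$, $w_i=N_i/N_\cdot$, $\hat p_i=x_i/N_i$ and

$$\hat\pi=\sum_iw_i\hat p_i,\quad s=\sum_iw_i^2,\quad D=\sum_iw_i(\hat p_i-\hat\pi)^2,\quad G=\frac{\sum_iw_i\hat p_i(1-\hat p_i)}{1-m/N_\cdot}.\tag{2}$$

With $u=(m-1)/N_\cdot$, the MoM estimate of $\theta=1/(1+\nu_A)$ and the associated variance factor are

$$\hat\theta=\frac{D-uG}{D-uG+(1-s)G},\qquad v=\hat\theta s+\frac{1-\hat\theta}{N_\cdot}.\tag{3}$$

Since $s\ge1/N_\cdot$, we have $\hat\theta s\le v\le s$ whenever $0\le\hat\theta\le1$. Using subscripts for the groups, the node statistic of Tang, Ma and Nicolae (2018) reduces to

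$$Z_A=\frac{(\hat\pi_1-\hat\pi_2)^2}{\bar\pi(1-\bar\pi)(v_1+v_2)},\qquad \bar\pi=\frac{v_2\hat\pi_1+v_1\hat\pi_2}{v_1+v_2}.\tag{4}$$

If these expressions are undefined or some $\hat\theta\le0$, then $Z_A$ may be any nonnegative function of the counts at $A$. Our results do not depend on this choice.

A triplet consists of an internal node, its parent and its grandparent. The scan statistic $W$ is the largest sum of $Z_A$ over a triplet. Let $W^*$ be the same statistic computed from independent $\chi^2_1$ variables. The test of nominal level $\alpha$ rejects when $W$ exceeds the upper $\alpha$ quantile of $W^*$.

Write $\bar F_j$ for the upper tail of $\chi^2_j$. In practice PhyloScan reports a bound that lies between $P(W^*>w)$ and $2K\bar F_3(w)$. With either the exact tail or this bound, the test rejects for large $K$ whenever $W\ge3\log K$.

## 3 Calibration on growing trees

### 3.1 A barrier on every tree

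Our first result shows that neither the shape of the tree nor deep sequencing can make a polylogarithmic sample size sufficient.

**Theorem 1.** *For every $L\ge1$ there is $c>0$ with the following property. Take any sequence of binary trees with $K\to\infty$, and null models whose Beta parameters all lie in $[1/L,L]$. Let $2\le n\le K^c$. Then there is a sequence $N_0$ such that, whenever $N\ge N_0$,*

$$P_0(W\ge c\log^2K)\to1.$$

*In particular, the type I error tends to one.*

The proof is in the appendix.

### 3.2 The exact threshold in the balanced model

The *balanced model* is the sequence of models in which:

- the tree is complete with $K=2^h$ leaves, and $h\to\infty$;
- every split is ${\rm Beta}(a,a)$ for a fixed $a>0$;
- $N\ge K$, and $\log n/\log K\to\gamma\in(0,\infty)$.

No OTU is rare on average here. All have the same mean abundance and at least one expected read per subject. For $V\sim{\rm Beta}(a,a)$ define

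$$\Lambda(t)=\log E(2V)^t,\qquad \gamma_{\rm cal}=\inf_{t>1}\frac{\Lambda(t)+\frac12\log2}{(t-1)\log 2}.\tag{5}$$

The function $\Lambda$ is strictly convex, with $\Lambda(0)=\Lambda(1)=0$ and $\Lambda'(t)\uparrow\log2$. Since $\Lambda(t)-(t-1)\log2\to-\infty$, we have $\gamma_{\rm cal}<1$.

**Theorem 2.** *Consider the balanced model.*

*(a) If $\gamma>\gamma_{\rm cal}$, then $\sup_w|P_0(W>w)-P(W^*>w)|\to0$. Hence the type I error tends to $\alpha$.*

*(b) If $\gamma<\gamma_{\rm cal}$, then $P_0(\max_AZ_A\ge K^c)\to1$ for some $c>0$. Hence the type I error tends to one, both for PhyloScan and for the Šidák correction of the node tests.*

The appendix contains the proof. The form of (5) can be understood as follows. A subject rivals the rest of the group at a bottom node if that subject holds $n$ times the expected number of reads. By Markov's inequality, this happens to someone with probability at most of order $n^{1-t}e^{h\Lambda(t)}$. Squaring for a pair and multiplying by the number of nodes gives (5). The threshold is the same for all read depths $N\ge K$.

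## 4 Lower bounds for other tests

We now ask how much a different test can gain. Let $P_A$ be obtained from $P_0$ by replacing $\pi_A$ with $\pi_A+\delta$ in group 2, at the single node $A$. The *risk* of a possibly randomized test $\phi$ is

$$E_0\phi+\max_{A\in\mathcal I}E_A(1-\phi).$$

A test that ignores the data has risk one. We call a sequence of tests *powerless* if the lower limit of its risk is at least one.

### 4.1 An exact scan and the limit for all tests

At each node $A$, draw one read at random from every subject with $N_i(A)\ge1$. Suppose that $m_g$ reads are drawn in group $g$, and that $k_g$ of them go to the first child. Let $p_A$ be the randomized Fisher p-value for $|k_1/m_1-k_2/m_2|$ given $m_1$, $m_2$ and $k_1+k_2$ [Tocher (1950)]. That is, $p_A$ is the hypergeometric probability of a larger value, plus an independent uniform variable times the probability of an equal value. If $m_1m_2=0$, let $p_A$ be that uniform variable.

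The *one-read scan* is the triplet scan of the variables $\bar F_1^{-1}(p_A)$. Drawing one observation per cluster is the idea behind within-cluster resampling [Hoffman, Sen and Weinberg (2001)]. Nested conditional Fisher tests were used by Ma and Mao (2019).

Let $\rho_A=P_0(N_i(A)\ge1)$. Let $\chi_A=\int f_1^2/f_0-1$, where $f_0$ and $f_1$ are the original and shifted Beta densities at $A$.

**Theorem 3.** *The following hold on every binary tree.*

*(a) Under $H_0$ the $p_A$ are exactly independent and uniform, for all $n$, $N$ and dispersions. Thus the one-read scan has the law of $W^*$.*

*(b) Suppose that $A$ lies in a triplet and $n\rho_A\delta^2\ge32\log K$. For $K$ above an absolute constant, the one-read scan exceeds $3\log K$ with $P_A$-probability at least $1-6K^{-2}$.*

*(c) Suppose that $n\rho_A\chi_A\le\frac12\log|\mathcal S|$ for all $A$ in a nonempty set $\mathcal S\subset\mathcal I$. Then every test has risk at least $1-|\mathcal S|^{-1/4}$.*

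The quantity $\log(1+\chi_A)$ is a second difference of the log Beta function. Hence $\chi_A\le C(L)\delta^2$ when the Beta parameters lie in $[1/L,L]$ and $|\delta|\le1/(8L^2)$. In that case (b) and (c) match up to a constant factor whenever $|\mathcal S|$ is a fixed power of $K$.

**Corollary 1.** *In the balanced model fix $\delta\in(0,1/4)$, suppose that $\log N/\log K\to\beta\in[1,\infty)$, and put*

$$\gamma_{\min}=\max_{0\le t\le1}\Big\{(1-\beta)t-\frac{\Lambda(t)}{\log2}\Big\}.$$

*If $\gamma>\gamma_{\min}$, the one-read scan with critical value $3\log K$ has risk tending to zero. If $\gamma<\gamma_{\min}$, every test is powerless.*

Both statements are proved in the appendix.

### 4.2 Tests that pool reads

Call a test *pooled* if it uses the data only through the OTU totals of the two groups and the counts $N_i(A)$, $A\in\mathcal I$. This class contains every test based on the two sample mean compositions. It also contains PhyloScan with the true dispersions substituted for their estimates. Put

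$$\gamma_{\rm pool}=\Lambda'(1)/\log2 .$$

In the balanced model, the expected Shannon entropy of one subject's composition is $\log K-h\Lambda'(1)$. So $K^{\gamma_{\rm pool}}$ is the Shannon beta diversity of the population [Jost (2007)], the ratio of its effective number of taxa to that of a single subject.

**Theorem 4.** *In the balanced model fix $\delta\in(0,1/4)$.*

*(a) If $\gamma<\gamma_{\rm pool}$, every pooled test is powerless.*

*(b) If $\gamma>\gamma_{\rm pool}$, some pooled test has risk tending to zero.*

*(c) In the setting of Corollary 1, if $\gamma_{\min}<\gamma<\gamma_{\rm pool}$, the MoM scan $W$ is powerless with every nonrandom sequence of critical values.*

The proof is in the appendix.

### 4.3 Comparison of the thresholds

Strict convexity gives $\gamma_{\min}<\gamma_{\rm pool}$, and Lemma 5 below gives $\gamma_{\rm pool}<\gamma_{\rm cal}$. Table 1 evaluates the three formulas.

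**Table 1.** Sample size exponents in the balanced model, with $\gamma_{\min}$ evaluated at $N=K$.

| Split law | Any test, $\gamma_{\min}$ | Pooled tests, $\gamma_{\rm pool}$ | MoM calibration, $\gamma_{\rm cal}$ |
|---|---|---|---|
| Beta(1/2, 1/2) | 0.157 | 0.443 | 0.869 |
| Beta(1, 1) | 0.086 | 0.279 | 0.725 |
| Beta(2, 2) | 0.044 | 0.158 | 0.564 |

Only $\gamma_{\min}$ improves with deeper sequencing. If $\beta\log2>-E\log V$, the law of large numbers gives $\min_A\rho_A\to1$, and the one-read scan needs only $O(\log K)$ subjects. For uniform splits this holds once $\beta>1/\log 2\approx1.443$.

## 5 Discussion

In the balanced model, the fixed-tree calibration of PhyloScan extends to $n=K^\gamma$ for every $\gamma>\gamma_{\rm cal}$ and for no $\gamma<\gamma_{\rm cal}$. Changing the node test lowers the exponent to $\gamma_{\min}$, and no test does better. Because the one-read scan has exactly the law of $W^*$, the tail bounds of Tang, Ma and Nicolae (2018) apply to it in finite samples.

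The exact exponents are proved only for the balanced model, and we do not treat equality at a threshold. We also do not determine the power of the MoM scan under permutation calibration, or with a corrected critical value when $\gamma_{\rm pool}<\gamma<\gamma_{\rm cal}$. The one-read scan is randomized and can lose a large constant factor when overdispersion is weak. Finally, the thresholds are asymptotic. They do not contradict the American Gut analysis of Tang, Ma and Nicolae (2018), which had many more subjects than OTUs.

## Appendix

Below, $c$ and $C$ are positive constants that do not depend on $K$, and "w.h.p." means with probability tending to one.

### A1. Preliminary lemmas

In the balanced model, for a node $A$ at depth $d\le h-1$, put

$$\mu_d=N2^{-d}\ge2,\qquad \xi_i(A)=N_i(A)/\mu_d,\qquad S_i(A)=\log\big(2^dQ_i(A)\big).$$

Along a lineage, $S_i$ is a random walk whose steps have cumulant generating function $\Lambda$. Its rate function is $J(z)=\sup_t\{tz-\Lambda(t)\}$. For $z\in(\Lambda'(0),\log2)$ the supremum is attained at the $t_z>0$ with $\Lambda'(t_z)=z$, and $J'(z)=t_z$.

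Jensen's inequality and the binomial moment bound $E\,{\rm Bin}(N,q)^t\le C_t\{1+(Nq)^t\}$ give

$$e^{d\Lambda(t)}\le E\xi_i(A)^t\le C_te^{d\Lambda(t)},\qquad t\ge1.\tag{6}$$

**Lemma 1.** *Fix $r>1$, $\kappa>0$ and $0<\epsilon\le\kappa/(2r)$. Let $Y_1,\dots,Y_n\ge0$ be i.i.d. with $EY_1\ge1$ and $EY_1^r\le n^{r-1-\kappa}$. For large $n$,*

$$nP(Y_1>n^{1-\epsilon})\le n^{-\kappa/2},\qquad P\Big(\sum_iY_i1\{Y_i\le n^{1-\epsilon}\}<0.9n\Big)\le e^{-cn^\epsilon}.$$

*Proof.* The first bound is Markov's inequality. Also $E[Y_1;Y_1>n^{1-\epsilon}]\le n^{\epsilon(r-1)-\kappa}\to0$. The second bound now follows from the multiplicative Chernoff inequality for variables in $[0,n^{1-\epsilon}]$. ∎

**Lemma 2.** *Let $0<\tau\le1$. Suppose that two subjects of a group have $\hat p_i,\hat p_j\in[0.1,0.9]$ and $\tau/2\le|\hat p_i-\hat p_j|\le3\tau$. Suppose also that $1-w_i-w_j$ and $m/N_\cdot$ are both at most $w_iw_j\tau^2/10$. Then $0<\hat\theta<1$ and $0<v\le60\tau^2$.*

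*Proof.* We have $D=\sum_{k<l}w_kw_l(\hat p_k-\hat p_l)^2$ and $1-s=2\sum_{k<l}w_kw_l$. The pairs other than $\{i,j\}$ have total weight at most $1-w_i-w_j$. Therefore

$$\tfrac14w_iw_j\tau^2\le D\le9.1\,w_iw_j\tau^2,\qquad 1-s\ge2w_iw_j.$$

The hypotheses also give $0.08\le G\le1$. Hence $D>uG$ and $\hat\theta\le D/\{(1-s)G\}\le57\tau^2$. Finally, $v\le\hat\theta+1/N_\cdot$. ∎

**Lemma 3.** *In the balanced model fix $\epsilon>0$ and put $\Delta=n^{-\epsilon/3}$. Condition on $\mathcal F_A$. Take a set of subjects from one group which, considered alone, has $\max_i w_i\le2n^{-\epsilon}$ and $m/N_\cdot\le0.6$. For large $n$, outside an event of probability at most $4\exp(-n^{\epsilon/3})$, the following hold.*

*(i) $\hat\pi=1/2+O(\Delta)$ and $\hat\theta=\theta+O(\Delta)$.*

*(ii) Add one subject with arbitrary counts, who receives weight $\omega$. If $\omega\le\Delta$, then (i) still holds. If $\omega>\Delta$, then $c\le\hat\theta\le1$ and $|\hat\pi-1/2|\le\omega/2+\Delta$.*

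*Proof.* Put $r=m/N_\cdot=\sum_iw_i/N_i$. Each $\hat p_i$ has mean $1/2$ and variance $\{\theta+(1-\theta)/N_i\}/4$. By Hoeffding's inequality, outside the stated event,

$$|\hat\pi-\tfrac12|\le\Delta,\qquad\Big|\sum_iw_i(\hat p_i-\tfrac12)^2-\tfrac14\{\theta+(1-\theta)r\}\Big|\le\Delta.$$

It follows that

$$D=\tfrac14\{\theta+(1-\theta)r\}+O(\Delta),\qquad G=\tfrac14(1-\theta)+O(\Delta).\tag{7}$$

Since $u=r+O(\Delta)$ and $s=O(\Delta)$, (3) gives (i). Adding a subject changes each weighted average by at most $\omega$, which settles the case $\omega\le\Delta$.

Now let $\omega>\Delta$, and keep $r$ at its old value. The added subject has at least $\Delta n^\epsilon/2\to\infty$ reads. The new $G$ is a weighted mean of the old $G$ and of that subject's $N_i\hat p_i(1-\hat p_i)/(N_i-1)$, so it is at most $1/4+o(1)$. The new $D$ is at least $1-\omega$ times the old one, the new $u$ equals $(1-\omega)r$, and $s\ge\omega^2$. By (7),

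$$D-uG\ge(1-\omega)\{\theta(1-r)/4-o(1)\},\qquad(1-s)G\le(1-\omega)\{1/2+o(1)\}.$$

Thus $c\le\hat\theta\le1$. The bound on $\hat\pi$ is immediate. ∎

The next lemma uses the argument of Newman (1975), which derives Gaussian domination from the zeros of a moment generating function.

**Lemma 4.** *If $x$ is beta-binomial with $M$ trials and parameters $(a,a)$, then $Ee^{t(2x-M)}\le\exp\{t^2\,{\rm Var}(2x)/2\}$ for all real $t$.*

*Proof.* Expand $(1-2z\cosh t+z^2)^{-a}=(1-ze^t)^{-a}(1-ze^{-t})^{-a}$ in powers of $z$. This shows that $Ee^{t(2x-M)}=C_M^{(a)}(\cosh t)/C_M^{(a)}(1)$, where $C_M^{(a)}$ is the Gegenbauer polynomial. Its zeros lie in $(-1,1)$ and are symmetric about zero.

A pair of zeros $\pm\zeta$ contributes the factor $1+b\sinh^2t$, with $b=(1-\zeta^2)^{-1}\ge1$. This is at most $(\cosh t)^{2b}\le e^{bt^2}$. A zero at the origin contributes $\cosh t\le e^{t^2/2}$. Each bound is exact to second order at $t=0$, so their product is the stated bound. ∎

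**Lemma 5.** *For every $a>0$, $\ \gamma_{\rm cal}\log2\ge I:=2\Lambda'(2)-\Lambda(2)>\Lambda'(1)$.*

*Proof.* With $\psi$ the digamma function, $\Lambda'(t)=\log2+\psi(a+t)-\psi(2a+t)$ is increasing and concave. Put

$$d_j=\Lambda'(j+1)-\Lambda'(j)=\frac a{(a+j)(2a+j)}.$$

Then $d_j\ge d_1/j^2$ and $d_1\le3-2\sqrt2<0.1716$. By concavity, $I-\Lambda'(2)=\int_1^2\{\Lambda'(2)-\Lambda'(t)\}dt$ lies in $(0,d_1/2]$.

Let $F(t)=\Lambda(t)-(t-1)I$. It decreases on $[1,2]$ to $F(2)=-2\{I-\Lambda'(2)\}\ge-d_1$. On $[j,j+1]$ with $j\ge2$,

$$F'\ge-d_1\Big(\frac12-\sum_{i=2}^{j-1}i^{-2}\Big).$$

The bracket is positive only for $j=2,\dots,7$, and those six values sum to less than $1.011$. Hence $F(t)\ge-2.011\times0.1716>-\frac12\log2$ for all $t>1$, which proves the claim. ∎

### A2. Proof of Theorem 1

Put $\tau=1/\log K$, $b=1/(1+L^2)$ and $\lambda=(1-b)/(1-b/2)<1$. At every node, the fraction sent to a specified child has mean at most $1-b$. It exceeds $1-b/2$ with probability at least some $p_0(L)>0$, and its density is bounded below on $[0.2,0.8]$. Let $\ell\ge2$ be the least integer with $2n\lambda^\ell\le\tau^2/40$. Then $\ell\le C\log(n\log K)$.

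In the tree of internal nodes, repeatedly remove a node whose remaining subtree has height exactly $\ell$, together with that subtree. Each removal deletes fewer than $2^{\ell+1}$ nodes and supplies a descending path $A_0,\dots,A_\ell$. We obtain at least $K2^{-\ell-1}-1$ disjoint paths.

Reveal the splits off these paths first, and then those on the paths in reverse order of removal. When a path is reached, its $Q_i(A_0)$ are known and its own splits are independent of the past. In each group let $i,j$ be the two subjects with the largest $Q(A_0)$. Call the path *successful* if the following hold in both groups.

1. Subjects $i$ and $j$ keep a fraction at least $1-b/2$ at each of the $\ell$ steps.
2. The total mass of the other subjects at $A_\ell$ is at most $2(1-b)^\ell$ times their total at $A_0$.
3. At $A_\ell$ we have $\tau\le|V_i-V_j|\le2\tau$. Both splits lie in $[0.2,0.3]$ for group 1 and in $[0.7,0.8]$ for group 2.

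These events are conditionally independent, and Markov's inequality gives the second probability at least $1/2$ in each group. So the conditional probability of success is at least $c\tau^2p_0^{4\ell}\ge(n\log K)^{-C}$. If $n$ is at most a sufficiently small power of $K$, some path succeeds w.h.p.

On a successful path, normalize the $Q(A_\ell)$ within a group to weights $\tilde w$. Then

$$1-\tilde w_i-\tilde w_j\le\frac{\tau^2}{40}\min(\tilde w_i,\tilde w_j)\le\frac3{40}\tau^2\tilde w_i\tilde w_j .$$

For a fixed tree and fixed $n$, letting $N\to\infty$ gives $w_i\to\tilde w_i$, $\hat p_i\to V_i$ and $m/N_\cdot\to0$ in probability at every node. We may therefore choose $N_0$ so that, for $N\ge N_0$, w.h.p. Lemma 2 applies to both groups at some $A_\ell$, with $|\hat\pi_1-\hat\pi_2|\ge0.3$. This node lies in a triplet, so (4) gives $W\ge Z_{A_\ell}\ge c/\tau^2$. ∎

### A3. Proof of Theorem 2

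**Part (a).** By (5) and (6), there are $t>1$ and $\kappa>0$ such that, at every node,

$$E\xi_i(A)^t\le K^{-1/2}n^{t-1-\kappa}.\tag{8}$$

For $A$ at depth $d$ put $Y_i(A)=\xi_i(A)^2e^{-d\Lambda(2)}$. By (6), $EY_i\ge1$ and $EY_i^r\le Ce^{h\{\Lambda(2r)-r\Lambda(2)\}}$ for $r>1$. The expression in braces vanishes at $r=1$. Its derivative there is $I$, which is less than $\gamma\log2$ by Lemma 5. After reducing $\kappa$, we thus have $EY_i^r\le n^{r-1-\kappa}$ for some $r>1$. Fix $\epsilon>0$ small enough for Lemma 1 to apply to both $\xi$ and $Y$, and put $\Delta=n^{-\epsilon/3}$.

*Step 1: replacing the estimated dispersions.* Call a subject *heavy* at $A$ if $\xi_i(A)>n^{1-\epsilon}$. By (8), the probability that some node has two heavy subjects among all $2n$ is at most

$$2K\big(K^{-1/2}n^{-\kappa/2}\big)^2\to0.$$

By Lemma 1, w.h.p. the other subjects of each group have at least $0.9n\mu_d\ge1.8n$ reads at every node. They satisfy the hypotheses of Lemma 3, whose conclusions then hold at all nodes w.h.p.

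Let $Z_A^0$ be (4) with $\hat\theta_g=\theta$ and $\bar\pi=1/2$, and set it to zero if a group has no reads. If no subject has weight above $\Delta$, Lemma 3 gives

$$Z_A=\{1+O(\Delta)\}Z_A^0.\tag{9}$$

Otherwise one subject, say in group 1, has weight $\omega>\Delta$. Then $v_1\ge c\omega^2$, $0<v_2\le2n^{-\epsilon}$ and $|\hat\pi_1-\hat\pi_2|\le C\omega$. If $\omega\le1/2$, both $\hat\pi_g$ lie in $[0.2,0.8]$. If $\omega>1/2$, then $v_2/v_1\to0$ and $\bar\pi\to1/2$. In either case

$$Z_A\le C.\tag{10}$$

*Step 2: regular triplets.* Call a triplet *regular* if $Y_i\le n^{1-\epsilon}$ for all $2n$ subjects at its top node. By Lemma 1, a given triplet is irregular with probability at most $K^{-c_1}$, for some $c_1\in(0,1)$. Also, w.h.p. $\sum_iY_i(A)\ge0.9n$ in both groups at all nodes. Passing to a child multiplies $Y_i$ by at most four. So at every node of a regular triplet, in both groups,

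$$\max_iw_i^2/s\le18n^{-\epsilon}.\tag{11}$$

In particular, (9) holds at these nodes.

*Step 3: coupling with independent variables.* Let $U_A$ be the randomized upper tail probability of $Z_A^0$ given $\mathcal F_A$, and put $Z_A^*=\bar F_1^{-1}(U_A)$. Each $U_A$ is uniform given $\mathcal F_A$. Hence the $Z_A^*$ are independent $\chi_1^2$ variables, and we use them to define $W^*$. All are at most $3\log K$ w.h.p.

Given $\mathcal F_A$, the variable $Z_A^0$ is the square of a standardized linear combination of independent symmetric beta-binomials. Lemma 4 yields $\bar F_1(Z_A^*)\le2e^{-Z_A^0/2}$. Since $\bar F_1(z)\ge ce^{-z/2}/\sqrt{1+z}$, w.h.p. at all nodes

$$Z_A^0\le Z_A^*+C\log\log K.\tag{12}$$

For a finer comparison we use the following case of Chen, Fang and Shao (2013, Proposition 4.5). If independent centered variables have total variance one and are bounded in absolute value by $e_0\le1$, their sum $X$ satisfies

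$$P(X\ge x)=\{1-\Phi(x)\}\{1+O((1+x^3)e_0)\},\qquad0\le x\le e_0^{-1/3},$$

with an absolute implied constant. Under (11) this applies to both signs with $e_0=Cn^{-\epsilon/2}$. It gives $\bar F_1(Z_A^*)=\bar F_1(Z_A^0)\{1+O(\Delta)\}$. The hazard rate of $\chi_1^2$ is at least $1/2$, so $|Z_A^0-Z_A^*|=O(\Delta)$. By (9), the sums of $Z_A$ and of $Z_A^*$ over any regular triplet differ by $O(\Delta\log K)$.

*Step 4: discarding irregular triplets.* Regularity is determined by $\mathcal F_A$ at the top node $A$, so it is independent of the triplet's three variables $Z^*$. The probability that some irregular triplet has a $Z^*$-sum above $(2-c_1)\log K$ is therefore at most

$$K^{1-c_1}\bar F_3\big((2-c_1)\log K\big)\to0.$$

By (9), (10) and (12), the $Z$-sums of irregular triplets are then at most $(2-c_1+o(1))\log K$.

On the other hand, $W^*\ge\max_AZ_A^*\ge2\log K-2\log\log K$ w.h.p. Both maxima are thus attained on regular triplets, and $|W-W^*|=O(\Delta\log K)$ w.h.p. Above $2\log K-3\log\log K$, the density of $W^*$ is at most $K$ times the $\chi_3^2$ density, and hence at most $C\log^2K$. Part (a) follows because $\Delta\log^3K\to0$.

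**Part (b).** Fix $y$ with $\max\{\Lambda'(1),\gamma\log2\}<y<\gamma_{\rm cal}\log2$, and let $d=\lfloor(\log n)/y\rfloor$. For large $K$ we have $d\le h-1$.

Since $t_y>1$, definition (5) gives $J(y)<y+\frac12\log2$. By continuity we can fix $z\in(y,\log2)$ with

$$\lambda:=\log2+2y-2J(z)>0.$$

Write $J=J(z)$, $t=t_z$ and $\sigma=(z-y)/4$. Let $\eta>0$ be sufficiently small in terms of these constants.

*Step 1: many nodes carry a large pair.* For $A$ at depth $d$, let $E_i(A)$ be the event that the walk $S_i$ leading to $A$ is within $\eta d$ of $kz$ at every depth $k\le d$. Exponential tilting by $t$ and Kolmogorov's maximal inequality give

$$q:=P(E_i(A))\ge\tfrac12e^{-dJ-t\eta d}.$$

Suppose that $A$ and $A'$ have their last common ancestor at depth $k<d$. The last $d-k-1$ steps to $A'$ are independent of $E_i(A)$. On $E_i(A')$ their sum is at least $(d-k-1)z-2\eta d$. Chernoff's bound gives

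$$P\big(E_i(A)\cap E_i(A')\big)\le Cq^2e^{kJ+3t\eta d},$$

and this also holds for $k=d$.

Let $X$ count the configurations $(A,\{i,j\})$, with $A$ at depth $d$ and $i\ne j$ in group 1, for which $E_i(A)\cap E_j(A)$ occurs. Then $EX\ge ce^{(\lambda-2t\eta)d}$. Configurations with disjoint subjects are independent. Those sharing one or two subjects give

$$\frac{{\rm Var}X}{(EX)^2}\le Ce^{6t\eta d}\sum_{k=0}^d2^{-k}\big(e^{kJ-dy}+e^{2kJ-2dy}\big).$$

The exponents in the sum are linear in $k$. Divided by $d$, they equal $-y$ and $-2y$ at $k=0$, and $J-y-\log2$ and $-\lambda$ at $k=d$. All four are negative. For small $\eta$ the ratio tends to zero, so $X\ge EX/2$ w.h.p.

*Step 2: the pair dominates.* Call a counted configuration *good* if:

1. $N_i(A)$ and $N_j(A)$ are within a factor two of $NQ_i(A)$ and $NQ_j(A)$;
2. the rest of group 1 has at most $n\mu_de^{\sigma d}$ reads at $A$;
3. in group 2, $\max_l\xi_l(A)\le n^{1-\epsilon}$ and $\sum_l\xi_l(A)\ge0.9n$, for a small fixed $\epsilon>0$.

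Given $E_i(A)\cap E_j(A)$, each condition fails with probability $o(1)$. This follows from Chebyshev's inequality, Markov's inequality and Lemma 1, respectively. Lemma 1 applies with $r$ close to one by (6), because $y>\Lambda'(1)$. Applying Markov's inequality to the number of failures shows that at least $EX/4$ configurations are good w.h.p.

For $\eta<\sigma/2$, every good configuration satisfies

$$w_iw_j\ge ce^{-2\eta d},\qquad1-w_i-w_j\le Ce^{-2\sigma d},\qquad m/N_\cdot\le Ce^{-2\sigma d}.\tag{13}$$

Its two subjects have the most reads in group 1. Hence different good configurations occupy different nodes.

*Step 3: a variance estimate collapses.* Condition on all splits and counts at depths less than $d$, and put $\tau=e^{-\eta d}$. At each good node, with probability at least $c\tau$, all of the following occur:

- $V_i,V_j\in[0.2,0.3]$ and $\tau\le|V_i-V_j|\le2\tau$;
- $\hat p_i$ and $\hat p_j$ are within $\tau/4$ of $V_i$ and $V_j$;
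- group 2 satisfies Lemma 3(i).

For the second event we use $N_i,N_j\ge n\gg\tau^{-2}$. By (13), Lemma 2 then applies to group 1. Thus $v_1\le60\tau^2$, $v_2\le2n^{-\epsilon}$ and $|\hat\pi_1-\hat\pi_2|\ge0.1$, so $Z_A\ge K^c$.

These events are conditionally independent across good nodes. For small $\eta$ we have $\tau EX\to\infty$, so at least one occurs w.h.p. ∎

### A4. Proof of Theorem 3 and Corollary 1

**Part (a).** Given $\mathcal F_A$, the selected reads go to the first child independently, each with probability $E\hat p_i=\pi_A$. So $k_1$ is hypergeometric given $k_1+k_2$, and $p_A$ is uniform given $\mathcal F_A$. All earlier p-values are $\mathcal F_A$-measurable, which proves independence. This is the conditioning argument of Tang, Ma and Nicolae (2018), applied to an exact node test.

**Part (b).** By Chernoff's and Hoeffding's inequalities, with probability at least $1-6K^{-2}$ both groups have $m_g\ge n\rho_A/2$, and both ratios $k_g/m_g$ are within $\delta/4$ of their means. The proportion in the smaller sample then differs from the combined proportion by at least $|\delta|/4$. The inequality of Hoeffding (1963) for sampling without replacement gives

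$$p_A\le2\exp(-n\rho_A\delta^2/16)\le2K^{-2}.$$

For large $K$ this is less than $\bar F_1(3\log K)$.

**Part (c).** We use the standard second moment argument for mixtures [Ingster and Suslina (2003)]. Let $\mathcal L_A$ be the product of $(f_1/f_0)(V_i(A))$ over the subjects of group 2 with $N_i(A)\ge1$. The measure $\mathcal L_A\,dP_0$ gives the counts the law $P_A$, and

$$E_0\mathcal L_A^2=(1+\rho_A\chi_A)^n\le|\mathcal S|^{1/2}.$$

Since $E_0(\mathcal L_A\mid\mathcal F_A)=1$, the variables $\mathcal L_A$ are uncorrelated. Hence

$$E_0\Big|\frac1{|\mathcal S|}\sum_{A\in\mathcal S}\mathcal L_A-1\Big|\le|\mathcal S|^{-1/4}.\tag{14}$$

The risk of any test is at least one minus the total variation distance between $P_0$ and this mixture. ∎

**Corollary 1.** Let $\mathcal S$ consist of the $K/2$ bottom nodes, those at depth $h-1$. They share the smallest value $\rho$ of $\rho_A$, and $\chi_A$ is a finite constant because $\delta<1/4$. For $0\le t\le1$,

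$$(1-e^{-1})P\{NQ_i(A)\ge1\}\le\rho\le E\{NQ_i(A)\}^t=(2N/K)^te^{(h-1)\Lambda(t)}.$$

By Cramér's theorem, the left side decays with exponent $\sup_{t\ge0}\{(1-\beta)t-\Lambda(t)/\log2\}$. The expression in braces is nonpositive for $t\ge1$, so this supremum is $\gamma_{\min}$. Thus $\rho=K^{-\gamma_{\min}+o(1)}$. Now apply Theorem 3 and $K\bar F_3(3\log K)\to0$. ∎

### A5. Proof of Theorem 4

**Part (b).** Reject if $(\hat\pi_1-\hat\pi_2)^2>(s_1+s_2)\log K$ at some node where both groups have reads. Hoeffding's inequality, applied given $\mathcal F_A$, bounds the type I error by $2/K$.

Under $P_A$ the counts $N_i(A)$ keep their null law. Since $\gamma\log2>\Lambda'(1)$, (6) and Lemma 1 give $s_g\le2n^{-\epsilon}$ w.h.p., uniformly in $A$. Hence $\hat\pi_2-\hat\pi_1\to\delta$ in probability, and the test rejects.

**An estimate for parts (a) and (c).** Let $\gamma<\gamma_{\rm pool}$, and let $S$ be the random walk after $d\in\{h-3,h-2,h-1\}$ steps. Its steps are nonlattice. The uniform version of the Bahadur–Rao theorem [Petrov (1965)] states that

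$$P(S>dz)=\frac{\{1+o(1)\}e^{-dJ(z)}}{t_z\sqrt{2\pi d\Lambda''(t_z)}},\tag{15}$$

uniformly for $z$ in compact subsets of $(\Lambda'(0),\log2)$.

Define $b$ by $nP(S>b)=1$. Since $J(\Lambda'(1))=\Lambda'(1)>\gamma\log2$, the ratio $b/d$ converges to a point $z$ with $t:=t_z\in(0,1)$. Fix $t'\in(t,1)$. Then

$$nP(S>b+x)\to e^{-tx}\quad(x\in\mathbb R\text{ fixed}),\qquad nP(S>b-x)\le Ce^{t'x}\quad(x\ge0).\tag{16}$$

The limit follows from (15). So does the inequality for $x\le\eta d$ with small $\eta$, by convexity of $J$. For $x>\eta d$, Chernoff's bound gives $C\sqrt d\exp(t_{b/d}x)$, and the gap $t'-t$ absorbs the factor $\sqrt d$.

Integrating (16), for $U\ge0$,

$$nE[e^{S-b};S\le b-U]\le\int_U^\infty e^{-x}\,nP(S>b-x)\,dx\le Ce^{-(1-t')U}.\tag{17}$$

Take $U=\frac12\log\log K$. At a node of depth $d$, let $H$ be the set of subjects in a given group with $S_i>b-U$. By (16) and (17),

$$|H|=O_P(\sqrt{\log K}),\qquad\sum_{i\notin H}N_i=o_P(\mu_de^b).\tag{18}$$

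By (16), the two largest $S_i$ are both $b+O_P(1)$.

**Part (a).** Let $A$ be a bottom node and put $M=\lceil(\log K)^{3/4}\rceil$. Define $\tilde P_A$ by shifting the split at $A$ only for the $M$ subjects of group 2 with the most reads there, breaking ties by index. Its likelihood ratio has conditional mean one given $\mathcal F_A$, and second moment $(1+\chi_A)^M=K^{o(1)}$. As in (14), the average of $\tilde P_A$ over the bottom nodes is within $o(1)$ of $P_0$ in total variation. It remains to show that pooled data cannot distinguish $P_A$ from $\tilde P_A$.

Let $N_{(1)}$ be the largest count of group 2 at $A$, and let $R$ be the total outside the top $M$. Along any subsequence on which $\mu_de^b$ is bounded, (18) gives $R=0$ w.h.p. The two laws of the counts coincide on that event.

Along a subsequence on which $\mu_de^b\to\infty$, binomial concentration gives $N_{(1)}\ge\mu_de^{b-O_P(1)}$. So $N_{(1)}\to\infty$ and $R/N_{(1)}\to0$ in probability. Condition on all counts except the $x_i(A)$ of group 2. A pooled test sees these only through their sum. The top $M$ summands have the same law under $P_A$ and $\tilde P_A$, and the rest add a number in $[0,R]$. The conditional total variation distance is therefore at most

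$$\max_{|j|\le R}d_{\rm TV}\big(x_{(1)},\,x_{(1)}+j\big),\tag{19}$$

where $x_{(1)}$ is beta-binomial with $N_{(1)}$ trials.

By Stirling's formula and Scheffé's lemma, the rescaled histogram of $x_{(1)}$ converges in $L^1$ to $f_1$. Translation is continuous in $L^1$, so (19) tends to zero in probability. By symmetry the bound is the same for all bottom nodes, which proves (a).

**Part (c).** A bottom node $A$ belongs to exactly one triplet. Fix any node of that triplet and either group. Its counts $N_i$ have the same law under $P_0$ and $P_A$. By the proof of Corollary 1 and by (17) with $U=0$,

$$K^c\le n\rho\le1+C\mu_de^b .$$

Together with (16)–(18), this shows that $m/N_\cdot\to0$ in probability, and that the two largest weights $w_i,w_j$ are bounded away from zero in probability.

The proportions $\hat p_i,\hat p_j$ converge in law to independent Beta variables. Hence $D\ge w_iw_j(\hat p_i-\hat p_j)^2$ is bounded away from zero in probability. So are $\hat\theta$, $v\ge\hat\theta s$ and $\hat\pi(1-\hat\pi)\ge D$. By (4), the sum over this triplet is $O_P(1)$ under both $P_0$ and $P_A$.

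Let $W'$ be the maximum over all other triplets. It does not involve the $x_i(A)$, so it has the same law under $P_0$ and $P_A$. Theorem 2(b) now implies that $W'\to\infty$ in probability. Thus $W=W'$ w.h.p. under both measures, and $\sup_w|P_A(W>w)-P_0(W>w)|\to0$. ∎

## References

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 579–612.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 1099–1135.

Chen, L. H. Y., Fang, X. and Shao, Q.-M. (2013). From Stein identities to moderate deviations. *Ann. Probab.* 41, 262–293.

Dennis, S. Y. (1991). On the hyper-Dirichlet type 1 and hyper-Liouville distributions. *Comm. Statist. Theory Methods* 20, 4069–4081.

Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's t or bootstrap calibration be applied? *J. Amer. Statist. Assoc.* 102, 1282–1288.

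Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Hoffman, E. B., Sen, P. K. and Weinberg, C. R. (2001). Within-cluster resampling. *Biometrika* 88, 1121–1134.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Jost, L. (2007). Partitioning diversity into independent alpha and beta components. *Ecology* 88, 2427–2439.

Kock, A. B. and Preinerstorfer, D. (2023). A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. arXiv:2310.12863.

La Rosa, P. S. et al. (2012). Hypothesis testing and power calculations for taxonomic-based human microbiome data. *PLoS ONE* 7, e52078.

Ma, L. and Mao, J. (2019). Fisher exact scanning for dependency. *J. Amer. Statist. Assoc.* 114, 245–258.

Mao, J., Chen, Y. and Ma, L. (2020). Bayesian graphical compositional regression for microbiome data. *J. Amer. Statist. Assoc.* 115, 610–624.

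Newman, C. M. (1975). Inequalities for Ising models and field theories which obey the Lee–Yang theorem. *Comm. Math. Phys.* 41, 1–9.

Petrov, V. V. (1965). On the probabilities of large deviations for sums of independent random variables. *Theory Probab. Appl.* 10, 287–298.

Shi, P. and Li, H. (2017). A model for paired-multinomial data and its application to analysis of data on a taxonomic tree. *Biometrics* 73, 1266–1278.

Tang, Y., Ma, L. and Nicolae, D. L. (2018). A phylogenetic scan test on a Dirichlet-tree multinomial model for microbiome data. *Ann. Appl. Stat.* 12, 1–26. arXiv:1610.08974.

Tocher, K. D. (1950). Extension of the Neyman–Pearson theory of tests to discontinuous variates. *Biometrika* 37, 130–144.

Wang, T. and Zhao, H. (2017). A Dirichlet-tree multinomial regression model for associating dietary nutrients with gut microorganisms. *Biometrics* 73, 792–801.

Zhang, D. and Wu, W. B. (2017). Gaussian approximation for high dimensional time series. *Ann. Statist.* 45, 1895–1919.
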